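# A Sharp Threshold for Log-Rank Subgroup Selection in the Change-Plane Cox Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-rank statistic is the usual measure of how well a proposed pair of risk groups separates survival. We determine how much larger it can be for wrong groups than for the true ones. Suppose there are two true groups with proportional hazards and hazard ratio $R>1$. Censoring is independent of survival given the covariates, every subject has a positive chance of complete follow-up, and covariate-dependent dropout affects at most a fraction $\epsilon$ of the population. Put $z=\epsilon(R-1)$. If $z\le 1$, the true split maximizes the large-sample limit of the statistic, and maximizing the statistic over hyperplanes with group proportions bounded away from zero recovers the true groups. If $z>1$, a wrong split can exceed the true one by any factor below $(1+z)^2/(4z)$, and this bound is sharp. Consistency under all such censoring, with $\epsilon$ unrestricted, therefore holds if and only if $R\le2$. For $R>2$, censoring can make any prescribed nontrivial split the maximizer, and no weighting in a broad continuous class restores consistency.

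**Keywords:** Censoring; Change-Plane; Cox Model; Cutpoint Selection; Latent Supervised Learning; Log-Rank Test; Maximally Selected Statistics; Survival Trees.

## 1 Introduction

Latent supervised learning classifies subjects by means of a surrogate for a label that is never observed. Wei and Kosorok (2013) take the surrogate to be a censored lifetime. The data are copies of $(X,Y,\delta)$, where $X\in\mathbb R^p$, $Y=\min(T,C)$ and $\delta=1\{T\le C\}$ for a lifetime $T$ and a censoring time $C$. The conditional hazard is

$$h(t|x)=R^{1\{x\in A_0\}}h_0(t),\qquad A_0=\{x:\omega_0^Tx\ge\gamma_0\}. \tag{1}$$

We label the groups so that $R>1$. Wei and Kosorok estimate the hyperplane by partial likelihood and give a consistency theorem that allows censoring to depend on $X$. On real data, their evidence for the method is that its subgroups have more significant log-rank tests than those of a competitor, on both training and held-out samples.

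This paper asks how far that separation can be improved. On a large test set, every consistent estimator has the same log-rank statistic to first order, namely that of $A_0$. Can some other rule do better, and by how much? The answer also decides whether the consistency theorem survives when the log-rank statistic itself is maximized in place of the partial likelihood.

The answer depends on one number. Let $\epsilon$ bound the fraction of the population subject to covariate-dependent dropout, as defined in Section 2.3, and put

$$z=\epsilon(R-1),\qquad K(z)=\begin{cases}1,& z\le1,\\ (1+z)^2/(4z),& z>1.\end{cases} \tag{2}$$

Under the censoring assumption of Wei and Kosorok, the supremum over models and splits of the asymptotic gain in the log-rank chi-square is exactly $K(z)$. Any gain requires an inconsistent classifier. For the hazard ratio $R=10$ of their simulations, the critical dropout fraction is $1/9$, and the supremum under unrestricted dropout is $25/9$.

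### 1.1 Related work

The theory of likelihood methods for Model (1) is well developed. Pons (2003) obtained the rate and limit law for a threshold in one covariate. Wei and Kosorok (2018) treat consistency for a hyperplane, Deng et al. (2022) its asymptotic distribution, and Takeishi (2021) a smoothed estimator. The information inequality places the population maximum of the likelihood at the truth, whatever the hazard ratio. The log-rank statistic is a score statistic computed under the hypothesis of no effect, and it has no such protection.

Maximizing a standardized log-rank statistic is nevertheless a standard way to choose cutpoints (Lausen and Schumacher, 1992) and to grow survival trees and forests (Segal, 1988; LeBlanc and Crowley, 1993; Ishwaran et al., 2008). Much of the theory concerns the null hypothesis, including the study of end-cut preference by Su (2025).

The closest work is that of Cui et al. (2022). They show that covariate-dependent censoring biases the Nelson–Aalen estimator in a heterogeneous node, demonstrate by simulation that log-rank splitting can then favor a weaker variable, and propose a correction. The observation that censoring can mislead a splitting rule is thus not new. In Model (1), however, the true split has homogeneous sides and is free of this bias, so it is not evident that it can lose. To our knowledge, the threshold $z=1$, the constant $K(z)$ and the limitation on weighted statistics have not appeared before.

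Two ingredients of the proofs are familiar. One is that pooling a stratum with a weak effect can lower a standardized statistic. The other is the use of convexity and ordering to optimize over subsets, as in Breiman et al. (1984) and Neill (2012). The main new step is inequality (7), which limits how dropout can distort the composition of the risk set.

### 1.2 Outline

Section 2 defines the estimator and its population criterion. Section 3 proves the upper bound and consistency. Section 4 gives matching counterexamples and treats weighted statistics and additional groups. Section 5 contains two illustrations, and Section 6 a discussion. Two technical lemmas are proved in the appendices.

## 2 Methodology

A split is a measurable set $A\subset\mathbb R^p$ together with its complement. Write $P(A)=P(X\in A)$, and measure the distance between splits by

$$\Delta(A,A')=\min\{P(A\triangle A'),\,P(A^c\triangle A')\}.$$

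An estimated split is consistent if its distance from $A_0$ tends to zero in probability.

### 2.1 The Estimator

Let $\hat\pi_A(t)$ be the proportion of the subjects at risk at time $t$ whose covariates lie in $A$. The log-rank statistic is $\chi_n^2(A)=nU_n(A)^2/V_n(A)$, where

$$U_n(A)=n^{-1}\sum_{i=1}^n\delta_i\{1_A(X_i)-\hat\pi_A(Y_i)\},\qquad V_n(A)=n^{-1}\sum_{i=1}^n\delta_i\hat\pi_A(Y_i)\{1-\hat\pi_A(Y_i)\}.$$

Throughout, $0/0=0$. The *log-rank estimator* $\hat A_n$ maximizes $\chi^2_n$ over a class $\mathcal A$ of candidate splits.

### 2.2 The population criterion

Let $\tau$ be the end of follow-up, $\Lambda(t)=\int_0^th_0$ and $g=1_{A_0}(X)$. Define

$$y_j(t)=P(Y\ge t,g=j),\qquad y=y_0+y_1,\qquad \pi=y_1/y.$$

Thus $\pi(t)$ is the high-risk share of the risk set, and failures are observed with intensity $y\{1+(R-1)\pi\}\,d\Lambda$. A subscript $t$ will denote conditioning on $Y\ge t$. For a bounded score $f=f(X)$, set

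$$U(f)=(R-1)\int_0^\tau y\,\mathrm{Cov}_t(f,g)\,d\Lambda,\qquad V(f)=\int_0^\tau y\{1+(R-1)\pi\}\mathrm{Var}_t(f)\,d\Lambda, \tag{3}$$

and $Q(f)=U(f)^2/V(f)$. For $f=1_A$ we write $U(A)$, $V(A)$ and $Q(A)$. These are the limits of $U_n(A)$, $V_n(A)$ and $\chi_n^2(A)/n$.

We say that $Q$ is *peaked at* $A^*$ if $Q(A)\le Q(A^*)$ for all measurable $A$, and $Q(A_k)\to Q(A^*)$ implies $\Delta(A_k,A^*)\to0$.

### 2.3 Incorporating the censoring

The *dropout fraction is at most* $\epsilon$ if the censoring time can be represented as $C=\min(C_0,C_1)$, where $C_0$ is independent of $(X,T,C_1)$, $C_1$ is independent of $T$ given $X$, and

$$P(C_1<\tau)\le\epsilon.$$

Censoring that is unrelated to the covariates belongs in $C_0$ and is not counted. The dependence of $C_1$ on $X$ is unrestricted. Every conditionally independent censoring mechanism has dropout fraction at most one.

## 3 Consistency

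In this section we bound the criterion of an arbitrary split by that of the true one. We use four assumptions.

**B1** $0<P(A_0)<1$, $R>1$, $h_0>0$ and $\Lambda(\tau)<\infty$.

**B2** $0<C\le\tau$, $C$ is independent of $T$ given $X$, and $P(C=\tau|X)>0$ almost surely.

**B3** The dropout fraction is at most $\epsilon\in[0,1]$.

**B4** $\mathcal A$ is a suitably measurable Vapnik–Chervonenkis class containing $A_0$, and $\eta\le P(A)\le1-\eta$ for all $A\in\mathcal A$ and some $\eta>0$.

Assumption B2 is condition A6 of Wei and Kosorok (2013). Assumption B4 holds for half-spaces with unit normal and bounded intercept when $X$ is standard Gaussian. Nothing else is assumed about the distribution of $X$. The model is fixed as $n\to\infty$.

The following routine lemma is proved in Appendix A.

**Lemma 1.** *Assume B1 and B2. On the sets with $\eta\le P(A)\le1-\eta$, the function $Q$ is continuous in $\Delta$, and $\sup_AP(|\chi_n^2(A)/n-Q(A)|>\zeta)\to0$ for every $\zeta>0$. Under B4, also $\sup_{A\in\mathcal A}|\chi_n^2(A)/n-Q(A)|\to0$ in probability.*

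In particular, if $Q$ is peaked at some $A^*\in\mathcal A$, then $\Delta(\hat A_n,A^*)\to0$ in probability.

**Theorem 1** (Upper bound and consistency)**.** *Under Model (1) and B1–B3, with $z=\epsilon(R-1)$, every measurable $A$ satisfies*

$$Q(A)\le K(z)\,Q(A_0).$$

*If $z\le1$, then $Q$ is peaked at $A_0$, and under B4 the log-rank estimator is consistent.*

*Proof.* Put $c=1/(R-1)$ and define a measure on $[0,\tau]$ by

$$d\mu=(R-1)\,y\,\pi(1-\pi)\,d\Lambda.$$

Its total mass $M$ is positive. The proof has four steps: 1) reduction to a function of one variable; 2) an inequality for the distribution of $\pi$ under $\mu$; 3) the bound; and 4) uniqueness of the maximum.

**1)** Let $a_j(t)=P(X\in A\,|\,Y\ge t,g=j)$ and $\theta=|a_1-a_0|$. Then $\mathrm{Cov}_t(1_A,g)=\pi(1-\pi)(a_1-a_0)$. Writing $\pi_A=\pi a_1+(1-\pi)a_0$ and expanding the product gives

$$\pi_A(1-\pi_A)\ge\pi(1-\pi)\{a_1(1-a_0)+a_0(1-a_1)\}\ge\pi(1-\pi)\theta.$$

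Hence

$$|U(A)|\le u_A:=\int\theta\,d\mu,\qquad V(A)\ge\int\theta\,(c+\pi)\,d\mu, \tag{4}$$

with equality in both for $A=A_0$, where $\theta=1$.

Let $\pi^*(u)=\inf\{s:\mu\{\pi\le s\}\ge u\}$, for $0<u\le M$, be the increasing rearrangement of $\pi$. It is positive and satisfies

$$\mu\{\pi<\pi^*(u)\}\le u\le\mu\{\pi\le\pi^*(u)\}. \tag{5}$$

Among functions $0\le\theta\le1$ with integral $u_A$, the last integral in (4) is smallest when $\theta$ is concentrated on the lowest values of $\pi$. Therefore

$$Q(A)\le q(u_A),\qquad Q(A_0)=q(M),\qquad\text{where } q(u)=\frac{u^2}{\int_0^u(c+\pi^*)}. \tag{6}$$

**2)** We show that, for $0<s<s'\le\sup_t\pi(t)$,

$$s\,\mu\{\pi<s'\}\ \ge\ (s'-\epsilon)\,\mu\{\pi\le s\}. \tag{7}$$

The idea is that $\pi$ cannot reach the level $s$ without passing the levels above it. Dropout can skip a set of levels of length at most $\epsilon$. The others are passed through failures, which contribute to $\mu$.

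We may assume that $s'-\epsilon>s$ and that $\pi(t_1)\le s$ for some $t_1\in[0,\tau]$, since otherwise (7) is immediate. Fix such a $t_1$.

**2a)** The mass after $t_1$ satisfies

$$\mu[t_1,\tau]\le\int_{t_1}^\tau Ry_1\,d\Lambda\le y_1(t_1)\le s\,y(t_1). \tag{8}$$

The middle inequality holds because the integral equals $P(g=1,\delta=1,Y\ge t_1)$.

**2b)** Let $k_j(t)=P(C_1\ge t,g=j)$ and $\epsilon_j=k_j(0)-k_j(\tau)$. The $k_j$ are positive and nonincreasing, $k_1(0)=\pi(0)$, and $\epsilon_0+\epsilon_1\le\epsilon$. The survival function of $C_0$ cancels from $y_1/y_0$, so

$$\log\frac{\pi}{1-\pi}=\log k_1-\log k_0-(R-1)\Lambda. \tag{9}$$

We claim that every interval $[s_1,s_2]\subset(s,\pi(0))$ satisfies

$$(R-1)\int_0^{t_1}1\{s_1\le\pi\le s_2\}\,\pi(1-\pi)\,d\Lambda\ \ge\ s_2-s_1-\epsilon_1. \tag{10}$$

Suppose first that the $k_j$ are absolutely continuous. By (9), almost everywhere,

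$$-\pi'\le(R-1)\pi(1-\pi)h_0-\pi k_1'/k_1.$$

The running minimum $m(t)=\min_{v\le t}\pi(v)$ is absolutely continuous. Almost everywhere on $\{m'\ne0\}$ we have $m=\pi$ and $m'=\pi'$. We may thus write $-m'=b_1+b_2$, where both terms vanish off $\{m=\pi\}$ and

$$0\le b_1\le(R-1)\pi(1-\pi)h_0,\qquad 0\le b_2\le-m\,k_1'/k_1.$$

The map $m$ carries the measure $-m'\,dt$ on $[0,t_1]$ to Lebesgue measure on $[m(t_1),\pi(0)]$, an interval that contains $[s_1,s_2]$. It therefore carries $b_2\,dt$ to a measure on $(0,\pi(0)]$ with a density $0\le\psi\le1$. With $\kappa=k_1(\tau)$,

$$\int\frac{\psi(x)}{x}\,dx=\int_0^{t_1}\frac{b_2}{m}\,dt\le\log\frac{\pi(0)}{\kappa}.$$

Splitting $\psi$ as $(1-\kappa/x)\psi+\kappa\psi/x$ gives

$$\int\psi\le\int_\kappa^{\pi(0)}\Big(1-\frac\kappa x\Big)dx+\kappa\log\frac{\pi(0)}\kappa=\pi(0)-\kappa=\epsilon_1.$$

The image of $b_1\,dt$ thus gives $[s_1,s_2]$ mass at least $s_2-s_1-\epsilon_1$, which proves (10) in this case.

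For general $k_j$, interpolate linearly on grids that contain $0$, $t_1$ and $\tau$ and whose mesh tends to zero. The functions defined from the interpolants by (9) agree with $\pi$ at $0$ and $t_1$ and converge to $\pi$ almost everywhere. Since $[s_1,s_2]$ is closed, the reverse Fatou lemma preserves (10).

**2c)** By (9), and because $\pi(0)\le1-\epsilon_0$,

$$s'\le\sup_t\pi(t)\le\frac{\pi(0)}{1-\epsilon_0}\le\pi(0)+\epsilon_0.$$

We can therefore let $[s_1,s_2]$ increase to $(s,s'-\epsilon_0)$ in (10). As $y$ is nonincreasing, this gives $\mu\{s<\pi<s'\}\ge y(t_1)(s'-s-\epsilon)$. By (8),

$$s\,\mu\{s<\pi<s'\}\ge(s'-s-\epsilon)\,\mu[t_1,\tau].$$

The supremum of $\mu[t_1,\tau]$ over all $t_1$ with $\pi(t_1)\le s$ is at least $\mu\{\pi\le s\}$. Taking this supremum and adding $s\,\mu\{\pi\le s\}$ to both sides proves (7).

**3)** Apply (7) with $s=\pi^*(u)$ and $s'=\pi^*(u')$, and use (5). The result is

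$$\frac{\pi^*(u')-\epsilon}{u'}\le\frac{\pi^*(u)}u,\qquad 0<u\le u'\le M,$$

which is also trivially true when $s=s'$. Define $\phi(u')=u'\inf_{0<u\le u'}\pi^*(u)/u$. Then $\phi\ge0$, the ratio $\phi(u)/u$ is nonincreasing, and $\pi^*-\epsilon\le\phi\le\pi^*$. Write

$$\frac1{q(u)}=F_1(u)+F_2(u),\qquad F_1(u)=u^{-2}\int_0^u\phi,\qquad F_2(u)=u^{-2}\int_0^u(c+\pi^*-\phi).$$

The function $F_1(u)=\int_0^1x\,\{\phi(ux)/(ux)\}\,dx$ is nonnegative and nonincreasing. The integrand of $F_2$ lies between $c$ and $c+\epsilon=c(1+z)$. Its integral over $[u,u']$ is therefore at most $(1+z)(u'-u)/u$ times its integral over $[0,u]$. With $x=u/u'\le1$, this says

$$\frac{F_2(u')}{F_2(u)}\le(1+z)x-zx^2\le K(z). \tag{11}$$

Since $K(z)\ge1$, it follows that $q(u)\le K(z)q(M)$. Together with (6), this proves the bound.

**4)** If $z\le1$, the middle expression in (11) is less than one for $x<1$, so $q$ is strictly increasing. Thus $Q(A_k)\to Q(A_0)$ forces $u_{A_k}\to M$. For any $A$ and all $t\le\tau$,

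$$1-\theta=\min\{1-a_1+a_0,\ 1-a_0+a_1\}\ge\min\{\nu(A\triangle A_0),\ \nu(A^c\triangle A_0)\},$$

where $\nu(\cdot)=P(X\in\cdot\,,Y=\tau)$. The last minimum therefore tends to zero along $A_k$. By B1 and B2, the law of $X$ is absolutely continuous with respect to $\nu$, so $\Delta(A_k,A_0)\to0$. Lemma 1 now gives consistency. □

**Corollary 1** (Held-out separation)**.** *Assume Model (1) and B1–B3. Let $\bar A$ and $\tilde A$ be computed from a training set, where $\bar A$ is consistent and $\tilde A$ is any split with $\eta\le P(\tilde A)\le1-\eta$. On an independent test set of size $n$ from the same population,*

$$\chi_n^2(\tilde A)/\chi_n^2(\bar A)\le K(z)+o_P(1)$$

*as both sample sizes grow. If $\tilde A$ is also consistent, the ratio tends to one in probability.*

*Proof.* Condition on the training set and apply Lemma 1 and Theorem 1. □

If censoring depends on $X$ only through the true group, then $\theta$ is constant in time, and (4) gives $Q(A)\le\theta Q(A_0)$ for every $R$. The "independent" and "linear" censoring mechanisms simulated by Wei and Kosorok are of this type. A counterexample needs censoring that varies within a group.

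## 4 Counterexamples

Each construction partitions the covariate space, up to null sets, into finitely many *cells*. A cell has positive probability and lies within one true group, and the conditional censoring law is constant on it. In this situation only finitely many splits need to be compared.

**Lemma 2.** *If $A^*$ and its complement are the only maximizers of $Q$ among unions of cells, then $Q$ is peaked at $A^*$.*

*Proof.* The value $Q(A)$ depends on $A$ only through the vector $a$ of its conditional probabilities given the cells. The function $U$ is linear in $a$ and $V$ is concave, so $Q=\sup_\lambda(2\lambda U-\lambda^2V)$ is convex. Form a random union $A'$ by including the cells independently, with probabilities given by $a$. Jensen's inequality gives $Q(A)\le EQ(A')\le Q(A^*)$. If $Q(A)\to Q(A^*)$, the probability that $A'$ equals $A^*$ or its complement tends to one. There are at least two cells, so independence forces $a$ to approach the set consisting of these two vertices. □

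### 4.1 Sharpness of the bound

**Theorem 2** (Sharpness)**.** *Let $R>1$ and $\epsilon\le1$ satisfy $z=\epsilon(R-1)>1$. Fix $\zeta>0$, $p\ge1$ and a baseline hazard as in B1, and let $X\sim N(0,I_p)$. There are distinct parallel half-spaces $A^*\subset A_0$ and a censoring law satisfying B2 and B3 such that $Q$ is peaked at $A^*$ and*

$$Q(A^*)\ge\{K(z)-\zeta\}\,Q(A_0).$$

*Under B4 with $A^*\in\mathcal A$, the log-rank estimator converges to $A^*$.*

*Proof.* By continuity of $K$ we may assume $\epsilon<1$. For small $\xi>0$, cut the first coordinate into consecutive intervals that define cells $L$, $B$ and $H$ of probabilities $1-\epsilon-\xi$, $\epsilon$ and $\xi$. Put $A_0=B\cup H$ and $A^*=H$. Fix $x>0$, and define $I$ and $t_1$ by

$$I=(R-1)\int_0^\tau e^{-R\Lambda}\,d\Lambda,\qquad (R-1)\,\epsilon(1-\epsilon)\,\Lambda(t_1)=x\xi I.$$

A subject in $B$ has $C=t_1$ with probability $1-\xi^2$. In every other case $C=\tau$. Then B2 and B3 hold.

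Let $f$ take the values $0$, $f_B$ and $f_H$ on the three cells. Before $t_1$ the masses at risk are $(1-\epsilon,\epsilon,0)+O(\xi)$. The two integrands in (3) are then $\epsilon(1-\epsilon)f_B$ and $(1+z)\epsilon(1-\epsilon)f_B^2$, up to $O(\xi)$.

After $t_1$ the mass at risk is bounded below in $L$, is at most $\xi^2$ in $B$, and equals $\xi e^{-R\Lambda}$ in $H$. The integrands are then $\xi e^{-R\Lambda}f_H$ and $\xi e^{-R\Lambda}f_H^2$, up to $O(\xi^2)$. Hence

$$U(f)=\xi I\{f_H+xf_B+O(\xi)\},\qquad V(f)=c\,\xi I\{f_H^2+(1+z)xf_B^2+O(\xi)\}. \tag{12}$$

Up to complements, the nontrivial unions of cells are $H$, $B$ and $A_0$. In units of $\xi I/c$, their criteria converge as $\xi\to0$ to

$$1,\qquad \frac{x}{1+z},\qquad \frac{(1+x)^2}{1+(1+z)x}.$$

Take $x=(z-1)/(z+1)$. The second value is less than one, and the third equals $1/K(z)<1$. Fix a sufficiently small $\xi$ and apply Lemmas 2 and 1. □

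This model satisfies all of conditions A1–A6 of Wei and Kosorok (2013). Their consistency theorem therefore cannot be extended to the log-rank criterion for any $R>2$.

### 4.2 Arbitrary limits

When dropout is unrestricted, the limit need have no relation to the true groups. The construction also applies to weighted statistics, so we introduce them here.

Give the failure at time $t$ the weight $w(\hat\pi_A(t),\hat y(t),\hat S(t-),t)$ in $U_n$, and the square of this weight in $V_n$. Here $\hat y$ is the proportion of the sample at risk and $\hat S$ is the pooled Kaplan–Meier estimator. Call $w$ *admissible* if

1. it is continuous on $[0,1]^3\times[0,\tau]$;
2. $w(\pi,y,S,t)=w(1-\pi,y,S,t)$;
3. $w(\pi,y,1,0)>0$ whenever $0<\pi<1$ and $y>0$.

This covers the log-rank weight $1$, the Gehan weight $y$, the Tarone–Ware weight $\sqrt y$ and the Peto–Prentice weight $S$, as well as weights that depend on the candidate split. Inserting $w$ and $w^2$ in (3) defines $U_w$, $V_w$ and $Q_w$. Appendix A proves Lemma 1 for all admissible weights.

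Censoring can arrange that different pairs of cells dominate the risk set at different times. A *stage* $j\in\{1,\dots,J\}$ consists of a low-risk cell, a high-risk cell, a share $\pi_j\in(0,1)$, a size $m_j>0$ and a variance contribution $x_j>0$. Put

$$e_j=\frac1{w(\pi_j,m_j,1,0)\,(c+\pi_j)}.$$

For a union of cells $A$, let $\sigma_j(A)$ be the value of $1_A$ on the high-risk cell of stage $j$ minus its value on the low-risk cell. The next lemma is proved in Appendix B.

**Lemma 3.** *Assume B1, let $w$ be admissible, and fix $\zeta>0$. Suppose $m_1$ is small enough, and each later size is small enough given the earlier ones. Then there are $s>0$ and a censoring law, constant on cells and satisfying B2, such that every union of cells satisfies*

$$\Big|\frac{U_w(A)}s-\sum_j\sigma_j(A)x_je_j\Big|\le\zeta\sum_jx_je_j,\qquad \Big|\frac{V_w(A)}s-\sum_j\sigma_j(A)^2x_j\Big|\le\zeta\sum_jx_j.$$

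**Theorem 3** (Arbitrary limit)**.** *Fix any covariate distribution and any Model (1) satisfying B1 with $R>2$. Let $A^*$ be any set with $0<P(A^*)<1$ and $\Delta(A^*,A_0)>0$. For each $\zeta>0$ there is a censoring law satisfying B2 for which the unweighted criterion $Q$ is peaked at $A^*$ and*

$$Q(A^*)\ge\{K(R-1)-\zeta\}\,Q(A_0).$$

*Proof.* Consider the sets

$$B=A_0\setminus A^*,\qquad L=A_0^c\setminus A^*,\qquad H=A_0\cap A^*,\qquad F=A_0^c\cap A^*.$$

If $L$ or $H$ is null, then neither $B$ nor $F$ is null. Replacing $A^*$ by its complement if necessary, we may thus assume that $L$ and $H$ have positive probability. So does at least one of $B$ and $F$. We discard a null set together with its stage below.

For small $\alpha>0$, the number $\rho=(c+1-\alpha)/(c+\alpha)$ exceeds two and is close to $R$. The first stage uses the pair $(L,H)$, with share $\alpha$ and $x_1=1$. The remaining stages use $(L,B)$ and $(F,H)$, with share $1-\alpha$ and positive $x_j$ that sum to $\rho-2$. After a common rescaling, $e_1=\rho$ and the other $e_j$ equal one.

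The pairs form the path $B-L-H-F$. A union of cells is therefore determined, up to complement, by the pairs it separates. Up to a common factor and an arbitrarily small error, Lemma 3 gives the following values of $Q$.

- The set $A^*$ separates only $(L,H)$, and has value $\rho^2$.
- A union that separates $(L,H)$ and some other pair has value at most $(\rho+x)^2/(1+x)$ for some $x\in(0,\rho-2]$. This function is strictly decreasing on $[0,\rho-2]$, so the value is below $\rho^2$.
- A nontrivial union that does not separate $(L,H)$ has value at most $\rho-2$.

By Lemma 2, $Q$ is peaked at $A^*$. The true split has every $\sigma_j=1$, and hence value $4(\rho-1)$. Finally, $\rho^2/\{4(\rho-1)\}=K(\rho-1)\to K(R-1)$ as $\alpha\to0$. □

### 4.3 Weighted statistics

One might hope to raise the critical hazard ratio by a better choice of weight. No admissible weight does so, and some common weights lower it to one.

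**Theorem 4** (No weight is better)**.** *Fix any covariate distribution and any Model (1) satisfying B1. Let $w$ be admissible, and let $A^*\subset A_0$ satisfy $0<P(A^*)<P(A_0)$. Consider the supremum of $Q_w(A^*)/Q_w(A_0)$ over censoring laws satisfying B2.*

*(i) If $R>2$, the supremum is at least $K(R-1)>1$.*

*(ii) If $w=y^a$ with $a>0$, the supremum is infinite for every $R>1$.*

*In either case, under B4 with $A^*\in\mathcal A$, some such censoring law makes the maximizer of the weighted statistic inconsistent.*

*Proof.* Use the cells $L=A_0^c$, $H=A^*$ and $B=A_0\setminus A^*$. Take $\alpha<1/2$ and define $\rho$ as in the last proof. There are two stages: $(L,H)$ with share $\alpha$ and variance contribution $1$, and $(L,B)$ with share $1-\alpha$ and variance contribution $x$.

Choose sizes $m_1,m_2$ for which Lemma 3 applies to both orderings of the stages. Assign to $(L,H)$ the position $j$ at which $w(\alpha,m_j,1,0)$ is smaller. By the symmetry of $w$, the ratio $\lambda$ of its $e_j$ to that of the other stage is at least $\rho$. Lemma 3 makes $Q_w(A^*)/Q_w(A_0)$ arbitrarily close to

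$$\frac{1+x}{(1+x/\lambda)^2}.$$

For fixed $x$ this approximation is uniform in $\lambda\ge1$.

For (i), take $\alpha$ small and $x=\rho-2$. The displayed ratio is then at least $K(\rho-1)$, which tends to $K(R-1)$. For (ii), $\lambda=\rho(m_1/m_2)^a\to\infty$ as $m_2\to0$. The ratio tends to $1+x$, and $x$ is arbitrary.

When $Q_w(A^*)>Q_w(A_0)$, the continuity and uniform convergence in Lemma 1 keep the maximizer outside a neighborhood of $A_0$ with probability tending to one. □

### 4.4 More than two groups

Wei and Kosorok also ask how the number of groups could be chosen. For a partition $\mathcal P$ into $k$ classes of positive probability, the $k$-sample log-rank statistic divided by $n$ converges to

$$Q(\mathcal P)=\sup\{Q(f):f\text{ is constant on each class}\}.$$

This is the variational form of the usual quadratic form in the observed-minus-expected counts. Once a third class is allowed, no hazard ratio is safe.

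**Theorem 5** (Additional groups)**.** *Under Model (1), B1 and B2, every finite partition satisfies*

$$Q(\mathcal P)\le\frac{(R+1)^2}{4R}\,Q(A_0).$$

*The constant is sharp, already for Gaussian covariates and three classes bounded by parallel hyperplanes. Moreover, for every $R>1$ and $\epsilon>0$ there is such a model, satisfying B3, in which a three-class partition has a strictly larger criterion than the best two-class partition.*

*Proof.* We have $\mathrm{Cov}_t(f,g)^2\le\pi(1-\pi)\mathrm{Var}_t(f)$. The Cauchy–Schwarz inequality in (3) then gives $Q(f)\le\int(c+\pi)^{-1}d\mu$. Hence

$$\frac{Q(f)}{Q(A_0)}\le M^{-2}\int(c+\pi)^{-1}d\mu\int(c+\pi)\,d\mu.$$

Kantorovich's inequality states that $E(Z)E(1/Z)\le(a+b)^2/(4ab)$ when $0<a\le Z\le b$. Here $b/a=(c+1)/c=R$, which proves the bound.

Expansion (12) holds for every $\epsilon\in(0,1)$, whether or not $z>1$. Take $x=1$, $f_H=1$ and $f_B=1/(1+z)$. As $\xi\to0$,

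$$\frac{Q(f)}{Q(A_0)}\to\frac{(2+z)^2}{4(1+z)}>1.$$

Letting $\epsilon\to1$ proves sharpness. For the last assertion, decrease $\epsilon$ until $z\le1$, so that $A_0$ is the best two-class partition by Theorem 1. □

In the last model, comparing maximal log-rank statistics with a penalty of order $o(n)$, such as a Schwarz penalty, prefers three groups to the true two with probability tending to one. This holds whenever the two-group candidates satisfy B4 and $\{L,B,H\}$ is a three-group candidate.

## 5 Examples

### 5.1 A hazard ratio of ten

Theorem 2 uses a limit to approach the extreme constant, but a reversal occurs at moderate cell sizes. Take $R=10$, $\tau=1$ and a constant baseline hazard $\lambda$. Let $L$, $B$ and $H$ have probabilities $0.50$, $0.48$ and $0.02$. Subjects in $B$ are censored at time $0.05$ except with a small probability, and all others are followed to time one. As $\lambda$ and this probability tend to zero, (3) gives the following limits.

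| Split | $U/\lambda$ | $V/\lambda$ | $Q/\lambda$ | Misclassified |
|---|---|---|---|---|
| $A_0=B\cup H$ | 0.2769 | 0.0933 | 0.822 | 0% |
| $H$ | 0.1689 | 0.0300 | 0.952 | 48% |

The second rule assigns 96% of the high-risk subjects to the low-risk group. Its chi-square is nevertheless about 16% larger than that of the true split, on training and test data alike.

### 5.2 An irrelevant biomarker

Let $X$ be standard bivariate Gaussian and $A_0=\{x_1\ge0\}$. For any $R>2$, Theorem 3 supplies a censoring law under which the log-rank estimator over half-spaces with bounded intercept converges to $\{x_2\ge0\}$. This split is independent of both the true group and the lifetime. The same happens to the first split of a log-rank tree that examines both variables and keeps a fixed minimum proportion in each child. For $R\le2$, Theorem 1 shows that no censoring law satisfying B2 can produce this error.

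## 6 Discussion

Under Model (1) and B1–B3, the held-out log-rank separation of a consistent estimator cannot be improved asymptotically when $\epsilon(R-1)\le1$. Beyond that boundary it can be improved in some models, by a factor approaching $K(z)$, but only through misclassification. A held-out sample does not expose the error, because the population criterion itself prefers the wrong split.

The cause can be seen in (4). The log-rank variance is computed from the pooled hazard, so a given contribution to the numerator carries up to $R$ times as much variance when high-risk subjects dominate the risk set. A wrong split can discard those periods. This is why large hazard ratios are the dangerous ones, and it is a reason to maximize the partial likelihood, as Wei and Kosorok do.

These are worst-case results. The extremal models use early dropout that differs sharply within a group, and the prevalence of the high-risk group in Theorem 2 is chosen close to $\epsilon$. The condition $z>1$ does not imply failure in a particular study. The results also concern the usual risk-set variance $V_n$, and Theorem 1 makes no claim about statistics standardized by a permutation variance. The exact threshold at a prescribed prevalence, and the sharp form of Theorem 5 for $\epsilon<1$, remain open.

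## A Convergence of the criterion

We prove Lemma 1 for an admissible weight. Put

$$y_A(t)=P(X\in A,Y\ge t),\qquad N_A(t)=P(X\in A,Y\le t,\delta=1),$$

and let $N=N_{\mathbb R^p}$, $\pi_A=y_A/y$ and $S(t)=\exp(-\int_0^t dN/y)$. With $W_A(t)=w(\pi_A(t),y(t),S(t),t)$,

$$U_w(A)=\int W_A\,(dN_A-\pi_A\,dN),\qquad V_w(A)=\int W_A^2\,\pi_A(1-\pi_A)\,dN.$$

These agree with the weighted form of (3), because $dN_A=(a_0y_0+Ra_1y_1)\,d\Lambda$. The sample quantities are the same expressions in the empirical versions of $y_A$, $y$, $N_A$, $N$ and $S$.

By the Glivenko–Cantelli theorem for Vapnik–Chervonenkis classes, the empirical versions of $y_A$ and $N_A$ converge uniformly in $t$ and $A\in\mathcal A$. For a single set $A$, the Dvoretzky–Kiefer–Wolfowitz inequality gives uniformity in $t$, with a probability bound that does not depend on $A$. Since $y(\tau)>0$, the estimators $\hat\pi_A$ and $\hat S$, and hence the empirical integrands, converge in the same senses.

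It remains to replace the empirical integrators by $N_A$ and $N$. If $w$ is Lipschitz, the population integrands have total variation bounded uniformly in $A$, so integration by parts completes the argument. A continuous $w$ is a uniform limit of Lipschitz functions.

Because $P(Y=\tau|X)>0$ almost surely, both $y_A(\tau)$ and $y_{A^c}(\tau)$ are bounded below over the sets with $\eta\le P(A)\le1-\eta$. Thus $\pi_A$ stays in a compact subset of $(0,1)$, the weight $W_A$ is bounded below near $t=0$, and $V_w(A)$ is bounded away from zero. Convergence of the ratio follows.

Finally, $\sup_t|y_A-y_{A'}|$ and the total variation of $N_A-N_{A'}$ are at most $P(A\triangle A')$, and $Q_w(A^c)=Q_w(A)$. This proves continuity in $\Delta$. □

## B Construction of the stages

We prove Lemma 3. For a union of cells $A$, the integrands of $U_w(A)$ and $V_w(A)$ with respect to $d\Lambda$ are functions of $(S,t)$ and of the vector of masses at risk in the cells. They are continuous wherever this vector is nonzero, and are bounded by a constant times its total mass.

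Let $\mathbf m_j$ put mass $m_j\pi_j$ on the high-risk cell of stage $j$, mass $m_j(1-\pi_j)$ on its low-risk cell, and none elsewhere. At this vector and $(S,t)=(1,0)$, the two integrands equal $\sigma_j(A)e_jv_j$ and $\sigma_j(A)^2v_j$, where

$$v_j=w(\pi_j,m_j,1,0)^2\,m_j\,\pi_j(1-\pi_j)\{1+(R-1)\pi_j\}>0.$$

Define $\mathbf y_j=\sum_{i\ge j}\mathbf m_i+\kappa\mathbf 1$. Choose $m_1,\dots,m_J$ and then $\kappa>0$ successively small, so that two conditions hold. First, no entry of $\mathbf y_1$ exceeds the probability of its cell. Second, for every $j$ and every union $A$, replacing $\mathbf m_j$ by $\mathbf y_j$ changes the two integrands by at most $\zeta e_jv_j/2$ and $\zeta v_j/2$, respectively.

For small $s>0$, define $P(C\ge t|X)$ on each cell as follows.

1. It equals one while $\Lambda(t)\le s^2$.
2. For $j=1,\dots,J$ in turn, it equals the cell's entry of $\mathbf y_j$ divided by the cell's probability, over a left-open, right-closed interval on which $\Lambda$ increases by $sx_j/v_j$.
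3. It equals $s^2$ from then until $\tau$, and zero afterwards.

For small $s$ this function is nonincreasing and defines a censoring law satisfying B2.

The first and last periods contribute $O(s^2)$ to both integrals. During stage $j$, as $s\to0$, the vector at risk tends uniformly to $\mathbf y_j$ and $(S,t)$ tends to $(1,0)$. After division by $s$, the stage's contributions therefore converge to limits within $\zeta x_je_j/2$ of $\sigma_j(A)x_je_j$ and within $\zeta x_j/2$ of $\sigma_j(A)^2x_j$. Summing over $j$ and taking $s$ small proves the lemma. □
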